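# Laws of coordination: Decidable for finite automata, and for no other closed class of computable players

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the paradigm of Montagna and Osherson, two players repeatedly choose between 0 and 1, and one "learns" the other if their choices eventually always agree. We call a first-order sentence about this relation a *law* of a class of players if it is true in the class. We study classes of total players that are *closed*, in the sense that a finite automaton using members as subroutines is again a member. The finite-state players obey exactly the same laws as the unrestricted players, and these laws are decidable. Our main result is that true arithmetic reduces to the laws of every closed class, other than the finite-state one, in which no player can compute the halting problem. For polynomial-time, total recursive, and also partial recursive players, the laws are exactly as hard as true arithmetic. The proof recovers the monadic theory of the binary tree from the relation of learning, and then shows how a single player that is not finite-state allows this theory to count.

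## 1 Introduction

The runners of a certain town go out each morning either along the river or up the hill. When two of them want each other's company, each picks a route in the light of where the other has turned up so far. Some pairs fall into step after a few misses and never miss again. Other pairs go on missing. Imagine a chart that records, for every two possible habits of choosing, whether they fall into step. It says nothing else about the habits, and nothing about the routes taken.

Some general truths about the chart are easy to find. Everyone falls into step with a copy of herself. For any two runners there is a third who would fall into step with either. Nobody's set of successful partners strictly includes anybody else's. Could we hope to find all such truths? And do they depend on how clever the runners are?

The game is that of [Montagna & Osherson, 1999], where falling into step is called *learning*. That paper takes the players to be computable, and establishes a number of general facts about them. [Case *et al.*, 2005] add, among other things, that the competences of any two total players are isomorphic. Here we consider all first-order truths about the relation of learning at once, and ask how they vary with the computing power of the players.

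The dependence is not monotone. If the players are finite automata, an algorithm decides which laws hold. If they are arbitrary functions, the very same laws hold. But suppose we add to the finite automata one computable player of any other kind, for example the player who copies the partner's more frequent move. Suppose also that finite automata may use the available players as subroutines. Then every question of first-order arithmetic becomes a question about who learns whom. This remains so however many further players are admitted, provided that the class stays closed under subroutines and no member computes the halting problem. In particular, there is no complete effective axiomatization of coordination for polynomial-time or for recursive players.

The decidable case is an application of the tree theorem of [Rabin, 1969], much as in the strategy logic of [Chatterjee *et al.*, 2010]. The main result has two further ingredients. Section 3 reconstructs the tree of histories from the bare relation of learning. Section 5 interprets arithmetic in the monadic theory of that tree when its set quantifiers are restricted to the given class.

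The restriction of monadic quantifiers to recursive sets was studied in [Siefkes, 1975], and its decidability on the tree was asked about in [Avigad & Gasarch, 2001] and [Taranovsky, 2015]. For that particular class one could also proceed through the lattice of r.e. sets, whose theory is equivalent to true arithmetic by a theorem of Harrington and Slaman (see [Harrington & Nies, 1998]). The difficulty in our theorem is that nothing is known about the class except that it has one member which is not finite-state.

We borrow two ideas. The first is that any nonregular language yields counters, through the Myhill–Nerode theorem. It comes from [Zetzsche *et al.*, 2017]; see also [Bojańczyk *et al.*, 2020]. The classes in those papers are closed under homomorphic images, which ours need not be. The second is to compare finite sets by repeating them infinitely often and quantifying over selections from the copies. It comes from [Bojańczyk *et al.*, 2016], where the logic has a built-in quantifier for boundedness. We shall have to define boundedness ourselves.

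## 2 The paradigm

### 2.1 Notation

$N$ is the set of natural numbers, and *BISEQ* is the set of finite binary strings. The length of $\sigma$ is $|\sigma|$, and concatenation is written by juxtaposition. For a sequence $s$, we write $s(n)$ for its term in position $n$ (from 0), and $s[n]$ for its first $n$ terms. The strings $\sigma0$ and $\sigma1$ are the *children* of $\sigma$, and each is the *sibling* of the other. Two strings are *incomparable* if neither is a prefix of the other. An *antichain* is a set of pairwise incomparable strings.

Sets of strings are identified with their characteristic functions. We put $X/\sigma=\{\tau \mid \sigma\tau\in X\}$. The *code* of a string $\sigma$ of length $n$ is
$$\ulcorner\sigma\urcorner=0\,\sigma(0)\,0\,\sigma(1)\cdots0\,\sigma(n-1)\,1 .$$
The set $C$ of all codes is a regular antichain. $K$ denotes the halting problem. *TA* (true arithmetic) is the first-order theory of $(N,+,\times)$, and $\le_m$ is many-one reducibility.

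### 2.2 Players and laws

(1) DEFINITION: A *player* is a total function from *BISEQ* to $\{0,1\}$. The moves of players $a,b$ against each other are the sequences given by
$$R\langle a,b\rangle(n)=a(R\langle b,a\rangle[n]),\qquad R\langle b,a\rangle(n)=b(R\langle a,b\rangle[n]).$$
We say that $a$ *learns* $b$ if these sequences differ in only finitely many places.

This is Montagna and Osherson's definition for total players. Partial players are postponed to Section 6.

(2) DEFINITION: Let $\mathcal P$ be a class of players. *Laws*$(\mathcal P)$ is the set of first-order sentences, in the language with equality and one binary relation, that are true when the variables range over $\mathcal P$ and the relation is read as "learns."

### 2.3 Closed classes

We want a weak condition, met by the usual levels of computing power. It is that a finite automaton may keep finitely many imaginary histories, and ask what some given players would do after them.

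(3) DEFINITION: A *controller* has finitely many states, each with an output bit. It has finitely many registers holding strings, initially empty. It also has a finite list of players, called its *consultants*. Its elementary instructions are:

(a) empty a register;

(b) append a bit to a register;

(c) copy one register into another;

(d) branch on the value of a consultant at the string held in a register.

The controller reads its input from left to right. At the start, and after each input bit, it runs a loop-free program of such instructions, determined by its state and that bit. The program ends by naming the next state. The controller *computes* the player whose value at $\sigma$ is the output of the state reached after $\sigma$. A class $\mathcal P$ of players is *closed* if it contains every player computed by a controller whose consultants are in $\mathcal P$.

Controllers without consultants compute the *finite-state* players, that is, the regular sets. Their class *FS* is contained in every closed class. It is itself closed, because a register can be replaced by the states that the consultants' automata reach on its contents. The class *ALL* of all players is closed. So are the classes of polynomial-time, primitive recursive, and recursive players, since registers grow at most linearly.

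A closed class is closed under Boolean operations, and under $X\mapsto X/\sigma$ and $X\mapsto\sigma X$. It therefore contains the join $0X\cup1Y$ of any two members. Notice too that a controller can keep its own past moves in a register $r$. It can then *follow* a consultant $b$ by playing $b(r)$, or *oppose* $b$ by playing $1-b(r)$.

### 2.4 The main theorem

(4) THEOREM:

(a) *FS* is an elementary substructure of *ALL* with respect to learning. Their common set of laws is decidable.

(b) Let $\mathcal P\neq\mathit{FS}$ be a closed class. Suppose that some arithmetical set (for example, $K$) is recursive in no member of $\mathcal P$. Then $\mathit{TA}\le_m\mathit{Laws}(\mathcal P)$.

(5) COROLLARY:

(a) *FS* is the only closed class of recursive players whose set of laws is decidable, or even arithmetical.

(b) For each of the following classes, the set of laws is many-one equivalent to *TA*: the polynomial-time players, the primitive recursive players, the total recursive players, and the partial recursive players.

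## 3 Recovering the game from the relation of learning

(6) DEFINITION: For a closed class $\mathcal P$, let $M(\mathcal P)$ be the two-sorted structure whose individuals are the strings and whose sets are the members of $\mathcal P$. It has the membership relation and the maps $\sigma\mapsto\sigma0$, $\sigma\mapsto\sigma1$. Formulas of its language are called *monadic*.

All finite sets belong to $\mathcal P$. So for every regular set $R$, the relation "$\tau=\sigma\rho$ for some $\rho\in R$" is definable in $M(\mathcal P)$, by asserting the existence of a run of an automaton. In particular, the prefix relation is definable. Also, for each formula $\theta(X)$, the relation "$\theta(W/\sigma)$ holds" is definable in the variables $W,\sigma$. It suffices to relativize $\theta$ to the extensions of $\sigma$, since $\{X/\sigma\mid X\in\mathcal P\}=\mathcal P$.

(7) PROPOSITION:

(a) There is a computable map $\varphi\mapsto\varphi^*$ such that for every closed $\mathcal P$, the monadic sentence $\varphi$ is true in $M(\mathcal P)$ iff $\varphi^*\in\mathit{Laws}(\mathcal P)$.

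(b) There are a map $(X,X')\mapsto[X,X']$ from pairs of sets to players, and a monadic formula, with the following property. For every closed $\mathcal P$, the map carries $\mathcal P\times\mathcal P$ onto $\mathcal P$, and the formula defines "$[X,X']$ learns $[Y,Y']$" in $M(\mathcal P)$.

The proof requires a definition and two lemmas. Fix a closed class $\mathcal P$. All players in this section belong to it.

(8) DEFINITION:

(a) Player $a$ lies *between* $b$ and $c$ if every member of $\mathcal P$ that learns both $b$ and $c$ also learns $a$.

(b) For an infinite binary sequence $y$, $\hat a(y)$ is the sequence $n\mapsto a(y[n])$.

(c) $D(a,b)$ is the antichain of minimal strings on which $a$ and $b$ differ.

Thus $\hat a(y)\ne\hat b(y)$ iff $y$ extends a member of $D(a,b)$. Betweenness is first-order definable from learning. The first lemma gives its meaning in terms of behavior.

(9) LEMMA: Player $a$ lies between $b$ and $c$ iff $\hat a(y)\in\{\hat b(y),\hat c(y)\}$ for every $y$.

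*Proof:* Assume the condition on the right, and let $p$ learn $b$ and $c$. Put $y=R\langle p,a\rangle$, and say $\hat a(y)=\hat b(y)$. By induction on the rounds, the game of $p$ with $b$ is identical to its game with $a$. So $p$ learns $a$.

Conversely, suppose that $\hat a(y)[n]$ differs from both $\hat b(y)[n]$ and $\hat c(y)[n]$. Let $p$ begin by playing $y[n]$. If the partner's first $n$ moves are $\hat a(y)[n]$, then $p$ opposes $a$ forever. Otherwise $p$ follows $b$ until the next mismatch, if there is one, and follows $c$ from then on. A controller computes $p$, so $p\in\mathcal P$. It learns $b$ and $c$ but not $a$. ■

In particular, $a=b$ iff $a$ lies between $b$ and $b$. So equality is definable from learning.

Now fix a player $a$. Call $b$ a *point* if $D(a,b)$ has exactly one member, and denote that member by $\sigma_b$.

(10) LEMMA:

(a) The sets $D(a,c)$ are exactly the antichains in $\mathcal P$. In particular, every string is $\sigma_b$ for some point $b$.

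(b) Player $b$ is a point iff $b\ne a$ and only $a$ and $b$ lie between $a$ and $b$.

(c) For points $b,c$, the strings $\sigma_b,\sigma_c$ are incomparable iff $a$ lies between $b$ and $c$.

(d) $\sigma$ is a prefix of $\tau$ iff every string incomparable with $\sigma$ is incomparable with $\tau$.

(e) $\sigma\in D(a,c)$ iff some point $b$ with $\sigma_b=\sigma$ lies between $a$ and $c$.

*Proof:* A controller consulting $a$ and $c$ recognizes $D(a,c)$. If $X\in\mathcal P$ is an antichain, reversing the values of $a$ on $X$ gives a player $c$ with $D(a,c)=X$. This proves (a). Clause (c) is immediate from Lemma (9), and (d) is a property of the binary tree.

For $\sigma\in D(a,c)$, let $c_\sigma$ agree with $c$ on the extensions of $\sigma$ (including $\sigma$), and with $a$ elsewhere. Then $D(a,c_\sigma)=\{\sigma\}$, and $c_\sigma$ lies between $a$ and $c$ by Lemma (9). Conversely, let $b$ be a point between $a$ and $c$, and let $y$ extend $\sigma_b$. Then $\hat b(y)\ne\hat a(y)$, so $\hat b(y)=\hat c(y)$, and therefore $\sigma_b\in D(a,c)$. This proves (e).

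If $D(a,b)$ has more than one member, the same construction gives a third player between $a$ and $b$. Suppose instead that $D(a,b)=\{\sigma\}$ and that $g$ lies between $a$ and $b$. For $y$ not extending $\sigma$, we have $\hat g(y)=\hat a(y)=\hat b(y)$. For $y$ extending $\sigma$, the single value $g(\sigma)$ determines whether $\hat g(y)$ is $\hat a(y)$ or $\hat b(y)$. So $g=a$ or $g=b$, which proves (b). ■

*Proof of Proposition (7)a:* By Lemma (10), any player $a$ can serve as a parameter for interpreting the strings, the prefix relation, and quantification over the antichains in $\mathcal P$. It remains to pass from antichains to arbitrary sets, and to distinguish left from right.

Call a pair of antichains $E_1\subseteq E$ in $\mathcal P$ a *frame* if the following hold.

- Exactly one string of length 1 is in $E$.
- For $\mu\in E$, each of the two children of the sibling of $\mu$ has exactly one child in $E$. These two members of $E$ are called the *successors* of $\mu$. Exactly one of them is in $E_1$.
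- Every member of $E$ whose length is not 1 is a successor of a member of $E$.

These conditions are first-order in the prefix relation. An example is given by $E=C$ and $E_1=\{\ulcorner\sigma1\urcorner\mid\sigma\in\mathit{BISEQ}\}$.

Given a frame, let $\pi$ send the empty string to the member of $E$ of length 1. Let $\pi(\sigma1)$ be the successor of $\pi(\sigma)$ in $E_1$, and let $\pi(\sigma0)$ be the other successor. Then $\pi$ is a bijection from *BISEQ* onto $E$.

We claim that $X\in\mathcal P$ iff $\pi(X)\in\mathcal P$. A controller reading $\sigma$ can keep $\pi(\sigma)$ and its sibling in two registers, by consulting $E$ and $E_1$. So it can compute $X$ by consulting $\pi(X)$. In the other direction, a controller reading $\pi(\sigma)$ can rebuild $\sigma$ in a register. At each odd length greater than 1, it appends 1 if the input so far or its sibling is in $E_1$, and appends 0 otherwise. So it can compute $\pi(X)$ by also consulting $E$ and $X$.

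Every frame thus yields a definable copy of $M(\mathcal P)$. Let $\varphi^*$ say that for every $a$ and every frame, $\varphi$ holds in this copy. ■

*Proof of Proposition (7)b:* A player may occupy either row of the game, and we must represent it without comparing different branches of the tree. A *record* is a string $h=x_0y_0\cdots x_{n-1}y_{n-1}$. Let $\tilde h$ result from exchanging each $x_i$ with $y_i$. Call $h$ *upright* if it has no mismatch, or if its first mismatch has $x_i=0$.

Player $[X,X']$ keeps the record $h$ of its game, with its own moves as the $x_i$. It plays $X(h)$ if $h$ is upright, and $X'(\tilde h)$ otherwise. A controller can do this. Every $a\in\mathcal P$ is obtained in this way: let $X(h)=a(y_0\cdots y_{n-1})$ and $X'(h)=a(x_0\cdots x_{n-1})$.

Consider the game of $[X,X']$ with $[Y,Y']$. Suppose that there is no mismatch, or that the first player plays 0 at the first one. Then the game is a branch $x_0y_0x_1y_1\cdots$ on which every record $h$ is upright, and the pair of moves after $h$ is
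$$\begin{cases}X(h),\ Y(h)&\text{if $h$ has no mismatch,}\\ X(h),\ Y'(h)&\text{otherwise.}\end{cases}$$
Conversely, a branch with these properties is the game. The remaining case is described in the same way, with the two players exchanged.

So learning holds iff there is a branch of one of these two kinds with no mismatch beyond some point. This is a monadic statement. It has the intended meaning in $M(\mathcal P)$, because a controller recognizes the prefixes of the game between two consultants. ■

## 4 Finite-state and unrestricted players

We rely on two theorems of Rabin. The theory of $M(\mathit{ALL})$ is decidable [Rabin, 1969]. Moreover, a monadic formula that is satisfied in $M(\mathit{ALL})$ by some tuple of sets is satisfied there by a tuple of regular sets [Rabin, 1972].

*Proof of Theorem (4)a:* Strings and regular sets are definable in $M(\mathit{ALL})$. So the second theorem and the Tarski–Vaught test show that $M(\mathit{FS})$ is an elementary substructure of $M(\mathit{ALL})$. Proposition (7)b translates formulas about learning into monadic formulas, effectively and in the same way for both classes. Both assertions follow. ■

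### 4.1 Laws that do not depend on computing power

The three truths mentioned in the introduction can be written as $\forall\exists$ sentences, with one block of universal quantifiers followed by one block of existential ones. No law of this form is sensitive to computing power.

(11) PROPOSITION: All closed classes have the same $\forall\exists$ laws, and the set of these laws is decidable.

*Proof:* Let $\mathcal P$ be closed. We first show that an existential formula with parameters in $\mathcal P$ holds in $\mathcal P$ if it holds in *ALL*. Let $a_1,\dots,a_m\in\mathcal P$ and $c_1,\dots,c_k\in\mathit{ALL}$ be distinct players. We construct $c'_1,\dots,c'_k\in\mathcal P$ that stand in the same relations to each other and to the $a_l$.

Choose $n$ so large that any two of the given players differ on a string shorter than $n$. Require also that whenever $c_i$ learns $a_j$ but not $a_l$, its games with these two differ within the first $n$ rounds.

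Player $c'_i$ acts like $c_i$ for $n$ rounds. In the $l$th of the next $m$ rounds it plays $1-a_l(\sigma)$, where $\sigma$ is its input. This shows any partner that it is none of the $a_l$. In the next $k$ rounds it announces its index by playing $0^{i-1}10^{k-i}$. Then it continues as follows.

- Suppose the partner's moves so far are consistent with some of the $a_l$. By the choice of $n$, player $c_i$ learns all of these or none. Accordingly, $c'_i$ henceforth follows, or opposes, the first $a_l$ that is still consistent.
- Otherwise, suppose the partner has announced an index $j$. If $j<i$ and $c_i$ does not learn $c_j$, then $c'_i$ plays 1 forever.
- In all other circumstances, $c'_i$ plays 0.

Controllers compute these players. Against any $a_l$, the first consistent index stabilizes and then predicts correctly, so $c'_i$ learns $a_l$ iff $c_i$ does. By the last two clauses, $c'_i$ learns $c'_j$ iff $c_i$ learns $c_j$. Distinctness is preserved by the choice of $n$.

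It follows that $\forall\exists$ laws pass from *ALL* to $\mathcal P$. Applying the same fact to *FS*, they pass from $\mathcal P$ to *FS*. By Theorem (4)a they pass from *FS* to *ALL*, and they are decidable. ■

### 4.2 Two facts that do depend on it

Here is a particular law which finite automata obey and recursive players violate.

(12) PROPOSITION: The following holds in *FS* and in *ALL*, but fails for the polynomial-time players and for the total recursive players. For all $a,b$ there is $c$ such that:

(a) $a$ lies between $b$ and $c$;

(b) if $a$ lies between $b$ and $d$, and also between $c$ and $d$, then $d=a$.

*Proof:* Let $U(b)$ be the open set of sequences $y$ with $\hat b(y)\neq\hat a(y)$. By Lemma (9), the two clauses say that $U(b)$ and $U(c)$ are disjoint and have dense union. In *ALL* we may take $U(c)$ to be the interior of the complement of $U(b)$. Theorem (4)a transfers the law to *FS*.

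Now let $a$ be constantly 0. Let $b(1^n0\tau)=1$ iff machine $n$ halts on input $n$ in exactly $|\tau|$ steps, and let $b$ be 0 elsewhere. Both players run in polynomial time. For any $c$ as required, $n\notin K$ iff some member of $U(c)$ extends $1^n0$. If $c$ were recursive, the complement of $K$ would be r.e. ■

Montagna and Osherson construct two "camps" of recursive players. The members of each camp learn one another, but a recursive player who learns all of one camp learns nobody in the other. This statement quantifies over collections, so it is not a law in our sense. It too fails when the players are unrestricted.

(13) PROPOSITION: Let $A$ be a nonempty set of players who all learn one another, and let $b$ be any player. Then some member of *ALL* learns $b$ and every member of $A$.

*Proof:* Let $q=R\langle b,b\rangle$, and let $A_n$ be the set of $a\in A$ with $a(q[i])=q(i)$ for all $i<n$.

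Suppose first that we can choose $a_n\in A_n$ for every $n$. Let $c$ play $q$ as long as its partner does. If the partner first departs from $q$ in round $n$, let $c$ act as $a_{n+1}$ from then on. In that event the entire game is the partner's game with $a_{n+1}$. So $c$ learns $b$ and every member of $A$.

Otherwise, take the greatest $n$ with $A_n\neq\emptyset$, and choose $a\in A_n$. Let $c$ act as $a$ unless the partner begins with $q[n+1]$, in which case $c$ follows $b$ from then on. This exception occurs against $b$, and against no member of $A$. ■

## 5 Counting with hidden bits

Throughout this section, $\mathcal P\ne\mathit{FS}$ is a closed class, and $Z\subseteq N$ is an arithmetical set that is recursive in no member of $\mathcal P$. "Definable" means definable in $M(\mathcal P)$. In view of Proposition (7)a, Theorem (4)b is a consequence of the following.

(14) PROPOSITION: *TA* is many-one reducible to the theory of $M(\mathcal P)$.

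We first show that a member of $\mathcal P$ can carry bits of $Z$ in a form that a formula can read. This does not yet give undecidability, since a sentence cannot name the member in question. Indeed, the same construction is available in *ALL*. What matters is that the members of $\mathcal P$ cannot themselves read these bits. We use this fact twice, to define boundedness and to compare the sizes of finite sets.

### 5.1 Hiding a bit

(15) DEFINITION: For a set $Y$ and a string $x$, let $d_Y(x)$ be the least length of a string $w$ with $xw\in Y$, or $\infty$ if there is none. Call $Y$ *deep* if the finite values of $d_Y$ are unbounded.

If $0<d_Y(x)<\infty$ then $d_Y(x)=1+\min\{d_Y(x0),d_Y(x1)\}$. So for deep $Y$, every natural number is a value of $d_Y$.

(16) LEMMA: $\mathcal P$ contains a deep set.

*Proof:* Let $X\in\mathcal P$ be nonregular. A controller consulting $X$ recognizes
$$Y=\{\ulcorner u\urcorner\ulcorner v\urcorner w\mid X(uw)\ne X(vw)\}.$$
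Suppose the finite values of $d_Y$ are at most $n$. Then whenever $X/u$ and $X/v$ differ, they differ on a string of length at most $n$. So there are only finitely many sets $X/u$, and $X$ is regular by the Myhill–Nerode theorem. This is a contradiction. ■

(17) LEMMA: There are a monadic formula $\theta$ and sets $T(Y,x)$, one for each set $Y$ and string $x$, such that:

(a) a controller that consults $Y$ and holds $x$ in a register can compute $T(Y,x)$ on the remainder of its input;

(b) if $Y\in\mathcal P$ is deep and $d_Y(x)$ is finite, then $\theta(T(Y,x))$ holds in $M(\mathcal P)$ iff $d_Y(x)\in Z$.

*Proof:* A counter machine can add 1 to a counter, subtract 1 from a nonzero counter, and branch on whether a counter is zero. Every r.e. relation is the set of inputs on which some counter machine halts [Minsky, 1967]. Hence there are quantifiers $Q_2,\dots,Q_m$ and a machine with $k\ge m$ counters such that $n_1\in Z$ iff
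$$Q_2n_2\cdots Q_mn_m\ \big(\text{the machine halts when started on }n_1,\dots,n_m,0,\dots,0\big).$$

Take registers $r_0,\dots,r_k$. Form a finite alphabet with a letter for each instruction (3)a–c on these registers. Write $\mathrm{app}_{i,e}$ for the letter that appends the bit $e$ to $r_i$. Add letters $\mathrm{ask}_i$, and a *marker* for each line of the machine's program and each outcome of that line. The added letters leave the registers unchanged. We code letters by binary strings of a fixed length, and identify words with their codes.

Start with $x$ in $r_1$ and the other registers empty. Each word $\lambda$ then determines the contents of the registers "at $\lambda$." Let $T=T(Y,x)$ be the set of words $\lambda\,\mathrm{ask}_i$ such that $r_i\in Y$ at $\lambda$. Clause (a) is clear.

Write $d_i$ for $d_Y(r_i)$. We claim that the following properties of $\lambda$ are defined from $T$ by fixed formulas.

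(i) $d_i=0$. This says that $\lambda\,\mathrm{ask}_i\in T$.

(ii) $d_i<\infty$. This says that (i) holds at some extension of $\lambda$ by letters $\mathrm{app}_{i,0}$ and $\mathrm{app}_{i,1}$.

(iii) $d_i<d_j$, given that $i\neq j$ and both values are finite. This holds iff there is a set $S$ containing $\lambda$ such that for every $\mu\in S$:

- $r_j\notin Y$ at $\mu$; and
- either $r_i\in Y$ at $\mu$, or for some $e$ both $\mu\,\mathrm{app}_{i,e}\,\mathrm{app}_{j,0}$ and $\mu\,\mathrm{app}_{i,e}\,\mathrm{app}_{j,1}$ are in $S$.

To see this, suppose $d_i<d_j$, and let $w$ be a shortest string leading from $r_i$ into $Y$. Let $S$ consist of the extensions of $\lambda$ that append, in alternation, a prefix of $w$ to $r_i$ and any string of the same length to $r_j$. This set satisfies the conditions. It is finite, so it belongs to $\mathcal P$.

Conversely, let $S$ be given. Append to $r_j$, bit by bit, a shortest string leading into $Y$. As long as $r_i\notin Y$, we can choose bits for $r_i$ so as to stay in $S$. We cannot still be in $S$ after $d_j$ steps. So $r_i$ enters $Y$ in fewer than $d_j$ steps.

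(iv) $d_j=d_i+1$, under the same assumptions. This says that $d_i<d_j$, and that at some $\lambda\,\mathrm{app}_{j,e}$ the new value of $d_j$ is finite and not greater than $d_i$.

Now let $d_1,\dots,d_k$ represent the counters. To *overwrite* a register is to empty it and then append any string. Since $Y$ is deep, this can produce any value. To add 1 to counter $i$, overwrite $r_0$, check that $d_0$ is finite and equal to $d_i+1$, and copy $r_0$ into $r_i$. Subtraction is similar, and a zero test is a check of type (i). Write the appropriate marker at the place of each check.

The words built from these pieces that follow the program from start to halt, ignoring the truth of the checks, form a regular language. The machine halts from the values at $\lambda$ iff $\lambda$ has an extension by such a word in which the check at every marker is true. This is a monadic condition.

Finally, $\theta$ expresses each quantifier $Q_in_i$ by quantifying over the extensions that overwrite $r_i$ and make $d_i$ finite. It then passes to an extension that overwrites $r_{m+1},\dots,r_k$ with strings of value 0, and asserts halting. ■

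### 5.2 Boundedness is definable

(18) DEFINITION:

(a) The members $\gamma$ of $C$ are called *blocks*. For $j\in N$, the *site* $(\gamma,j)$ is the string $\gamma1^j0$.

(b) A *family* is a set $F\in\mathcal P$ of sites. We put $F_\gamma=\{j\mid(\gamma,j)\in F\}$. The family is *bounded* if $\bigcup_\gamma F_\gamma$ is finite.

(c) A *partial selector* is a family with at most one site in each block. We regard it as a partial function from $C$ to $N$. It is a *selector* if it is total.

(d) For $W\in\mathcal P$, the *hidden bit* $W\langle\gamma,j\rangle$ is the truth value of $\theta(W/\gamma1^j0)$.

Blocks, sites, the order of the sites within a block, and hidden bits are all definable. The sites form an antichain, so the sets $W/\gamma1^j0$ can be prescribed separately.

(19) LEMMA: The property of being a bounded family is definable.

*Proof:* A family is bounded iff it lies below a bounded selector. So it suffices to define boundedness for a selector $s$.

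For a selector $t$, let $t^-(\gamma)=\max\{t(\gamma)-1,0\}$. A controller consulting $t$ computes $t^-$. For $W\in\mathcal P$ and a selector $t\le s$, say that $W$ is *readable down to* $t$ if there is $V\in\mathcal P$ with
$$V(\gamma1^j0)=W\langle\gamma,j\rangle\quad\text{whenever } t(\gamma)\le j\le s(\gamma).$$
We claim that $s$ is bounded iff it satisfies the following definable principle of induction.

(20) For every $W\in\mathcal P$: if $W$ is readable down to $s$, and for all selectors $t\le s$ readability down to $t$ implies readability down to $t^-$, then $W$ is readable down to the constant selector 0.

If $s$ is bounded, finitely many applications of $t\mapsto t^-$ lead from $s$ to 0. So (20) holds.

Suppose that $s$ is unbounded. Regarded as a set of strings, $s$ is deep, because $d_s(\gamma1^j)=s(\gamma)-j+1$ for $j\le s(\gamma)$. By Lemma (17)a there is $W\in\mathcal P$ with $W/\gamma1^j0=T(s,\gamma1^j)$ at every site. By Lemma (17)b,
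$$W\langle\gamma,j\rangle=Z\big(s(\gamma)-j+1\big)\qquad\text{for } j\le s(\gamma).$$
We show that $W$ is readable down to $t$ iff $s-t$ is bounded. This refutes (20).

If $s-t\le m$, a controller at site $(\gamma,j)$ can consult $s$ at $(\gamma,j),\dots,(\gamma,j+m)$. When it finds $s(\gamma)$, it takes the required bit from a table of $Z(1),\dots,Z(m+1)$. This provides $V$.

If $s-t$ is unbounded and $V$ exists, then $Z$ is recursive in the join of $s$, $t$ and $V$. Indeed, given $n\ge1$, search for $\gamma$ with $s(\gamma)-t(\gamma)\ge n-1$, and read $V$ at the site $(\gamma,s(\gamma)-n+1)$. The join belongs to $\mathcal P$, so this contradicts the choice of $Z$. ■

### 5.3 Comparing sizes

If $k$ hidden bits could be stored in fewer than $k$ places, then knowing where each is stored would reveal two that are equal. We shall disregard those sets of blocks on which such coincidences can be predicted.

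(21) DEFINITION: A set $A\in\mathcal P$ of blocks is *small* if there is a bounded family $F$ with the following property. For every $W\in\mathcal P$ there are partial selectors $s,t\subseteq F$ with domain $A$ such that for all $\gamma\in A$,
$$s(\gamma)\ne t(\gamma)\quad\text{and}\quad W\langle\gamma,s(\gamma)\rangle=W\langle\gamma,t(\gamma)\rangle .$$

By Lemma (19), smallness is definable. A subset of a small set is small, provided it belongs to $\mathcal P$. The union of two small sets is small: take the union of the two families, and patch the selectors.

(22) LEMMA: The set $C$ of all blocks is not small.

The argument is in the spirit of frequency computation [Trakhtenbrot, 1963].

*Proof:* Suppose that $F$ witnesses the smallness of $C$, with every $F_\gamma\subseteq\{0,\dots,k-1\}$. Let $Y\in\mathcal P$ be deep, by Lemma (16). To strings $x_0,\dots,x_{k-1}$ associate the block $\gamma=\ulcorner\rho\urcorner$, where $\rho=\ulcorner x_0\urcorner\cdots\ulcorner x_{k-1}\urcorner$. A controller reading $\gamma$ can place the $x_i$ in $k$ registers. So there is $W\in\mathcal P$ with $W/\gamma1^i0=T(Y,x_i)$ for all such blocks and all $i<k$.

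Take $s,t$ for this $W$ as in Definition (21), and let $X\in\mathcal P$ be the join of $Y$, $s$ and $t$. Given numbers $n_0,\dots,n_{k-1}$, we can use $X$ to find strings $x_i$ with $d_Y(x_i)=n_i$. We can then find the values $i\ne j$ of $s$ and $t$ on the associated block. By Lemma (17)b, $n_i\in Z$ iff $n_j\in Z$.

Let $\sim$ be the equivalence relation on $N$ generated by all pairs $(n_i,n_j)$ found in this way. It is r.e. in $X$, and $Z$ is a union of its classes. It has fewer than $k$ classes, since among any $k$ numbers two are equivalent. Hence $Z$ and its complement are both finite unions of sets r.e. in $X$. So $Z$ is recursive in $X$, a contradiction. ■

We say that *almost all* members of a set of blocks have a property if the exceptions form a small set.

(23) LEMMA: The following relation is definable, for bounded families $F,G$ and sets $A\in\mathcal P$ of blocks: $|F_\gamma|\le|G_\gamma|$ for almost all $\gamma\in A$.

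*Proof:* Write $F\preceq G$ for the following definable condition.

> For every $W\in\mathcal P$ there is $V\in\mathcal P$ such that, for every partial selector $s\subseteq F$, there is a partial selector $t\subseteq G$ with the same domain and with $V\langle\gamma,t(\gamma)\rangle=W\langle\gamma,s(\gamma)\rangle$ throughout that domain.

Let $k$ exceed all members of all the $F_\gamma$ and $G_\gamma$. A controller that has read $\gamma$ can determine $F_\gamma$ and $G_\gamma$ by $2k$ consultations. In particular, the set $B=\{\gamma\mid |F_\gamma|>|G_\gamma|\}$ belongs to $\mathcal P$. We make two claims.

*If $B$ is empty then $F\preceq G$.* Let $\iota_\gamma$ send the $i$th element of $F_\gamma$ to the $i$th element of $G_\gamma$. Given $W$, a controller computes a set $V$ with $V/\gamma1^{\iota_\gamma(j)}0=W/\gamma1^j0$ for all $j\in F_\gamma$. Given $s$, take $t(\gamma)=\iota_\gamma(s(\gamma))$.

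*If $F\preceq G$ then $B$ is small.* Given $W$, take $V$ as in the condition. For $i<k$, let $s_i$ be the partial selector with value $i$ on those blocks where $i\in F_\gamma$. Let $t_i\subseteq G$ correspond to $s_i$. For each $\gamma\in B$, the pigeonhole principle gives $i<j$ in $F_\gamma$ with $t_i(\gamma)=t_j(\gamma)$. Then $W\langle\gamma,i\rangle=W\langle\gamma,j\rangle$. A controller consulting $F,G,t_0,\dots,t_{k-1}$ finds the least such pair. This provides the two partial selectors required by Definition (21).

Now let $F|A$ denote the part of $F$ lying in the blocks of $A$. By the two claims, the relation in the lemma holds iff $F|(A\setminus A')\preceq G$ for some small set $A'$. ■

### 5.4 Interpreting arithmetic

*Proof of Proposition (14):* Let *FIN* be the structure of finite subsets of $N$ with three relations: inclusion, "every member of $F$ is less than every member of $G$," and $|F|\le|G|$.

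True arithmetic reduces to the theory of *FIN*. Represent a number by any set of that size. Addition is disjoint union. For $m,n>0$, a set $H$ has $mn$ elements iff it can be cut into $m$ consecutive pieces of $n$ elements each. This is expressed by quantifying over the set of first elements of the pieces. So it suffices to reduce the theory of *FIN* to that of $M(\mathcal P)$.

Let $\chi$ be a quantifier-free formula of *FIN*. For bounded families $F^1,\dots,F^n$, put
$$\|\chi\|=\{\gamma\mid\chi(F^1_\gamma,\dots,F^n_\gamma)\text{ holds in }\mathit{FIN}\}.$$
This set belongs to $\mathcal P$. For atomic formulas other than comparisons of size, it is directly definable from the families. For a comparison of size it is definable up to a small set: modulo small sets, it is the largest $A$ that satisfies the relation of Lemma (23). Since the small sets form an ideal, there is a monadic formula $\chi^\circ(F^1,\dots,F^n)$ saying that $C\setminus\|\chi\|$ is small. It can be found effectively from $\chi$.

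Given a prenex sentence $\psi=Q_1F^1\cdots Q_nF^n\,\chi$, let $\psi^\circ$ be $Q_1F^1\cdots Q_nF^n\,\chi^\circ$, with the quantifiers ranging over bounded families. By Lemma (19), this is a monadic sentence.

Suppose $\psi$ is true in *FIN*, and fix Skolem functions for it. Apply them block by block. Bounded families supply only finitely many tuples of arguments. So the results are bounded, and controllers compute them from finite tables. These choices make $\|\chi\|=C$, and $\psi^\circ$ is true.

Suppose $\psi$ is false. Skolem functions for its negation, applied in the same way, make $\|\chi\|$ empty. By Lemma (22), $\chi^\circ$ then fails. So $\psi^\circ$ is false. ■

This completes the proof of Theorem (4).

## 6 Recursive players, total and partial

Montagna and Osherson allow a player to be any partial recursive function from *BISEQ* to $\{0,1\}$. Learning then requires, in addition, that both players move in every round. Within this class totality is first-order definable. The argument extends their proof that the competence of a total player cannot be strictly improved by another total player.

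(24) LEMMA: A partial recursive player $a$ is total iff no partial recursive player learns a strictly larger set of partial recursive players than $a$ does.

*Proof:* Suppose that $\sigma$ is a minimal string on which $a$ is undefined. Let $a'$ be 0 on $\sigma$ and its extensions, and agree with $a$ elsewhere. No infinite game of $a$ presents it with $\sigma$. So $a'$ learns everyone whom $a$ learns. It also learns the player who plays $\sigma$ and then 0 forever, which $a$ does not.

Now let $a$ be total and $b\neq a$. Take a minimal $\sigma$ at which $b$ is undefined or differs from $a$. Let $p$ begin by playing $\sigma0$. If the partner's move in round $|\sigma|$ was $a(\sigma)$, then $p$ follows $a$. Otherwise $p$ opposes $b$. This player is partial recursive, and it is learned by $a$ but not by $b$. ■

*Proof of Corollary (5):* No recursive player computes $K$, and *TA* is not arithmetical. So (a) follows from Theorem (4).

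The first three classes in (b) are closed. Each contains the player who plays 1 iff the partner has played more 1's than 0's, and this player is not finite-state. So *TA* reduces to their laws by Theorem (4)b. By Lemma (24), the laws of the total recursive players reduce to those of the partial recursive players.

Conversely, each of the four classes has an arithmetical set of indices. Equality and learning are arithmetical relations between indices. So in each case the laws reduce to *TA*. ■

Two limits of these results should be noted. The lower bound carries over to any richer language, for example one with variables for collections of players, but we have proved decidability only for first-order laws. Also, Theorem (4)b says nothing about closed classes in which every arithmetical set is recursive in some member. Some restriction of this kind is necessary, as *ALL* shows. We do not know whether every closed class has either the laws of the finite automata or laws to which true arithmetic reduces.
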